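# Failure of unique continuation and of linearized controllability for forced shear-thickening flows in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-dimensional Ladyzhenskaya model with viscous stress $(\nu_0+\nu_1|Dy|^r)Dy$, where $Dy$ is the deformation tensor and $\nu_0,\nu_1,r>0$ are arbitrary. Inside any ball we construct a smooth steady flow, sustained by a smooth force, whose adjoint linearization has a smooth eigenfunction supported in that ball. For controls acting outside the ball, no Carleman inequality holds around this flow, and the linearized system is neither approximately nor null controllable. The nonlinear system cannot be steered to the flow at a cost linear in the initial error. We also obtain, in an exterior domain, two different smooth steady solutions of the nonlinear equations that have the same force and coincide outside a bounded set.

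**Keywords:** shear-dependent viscosity, controllability to trajectories, Carleman inequalities, unique continuation.

## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary, let $\omega\subset\Omega$ be open, and let $T>0$. A fluid with velocity $y$ and pressure $p$ is subject to a given force $f$ and to a control $v$ acting in $\omega$:

$$
\begin{cases}
y_t+(y\cdot\nabla)y-\nabla\cdot S(Dy)+\nabla p=f+\chi_\omega v,\quad \nabla\cdot y=0&\text{in }(0,T)\times\Omega,\\
y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0.
\end{cases}\tag{1}
$$

Here $Dy=(\nabla y+\nabla y^T)/2$ and

$$S(A)=\nu(|A|)A,\qquad \nu(s)=\nu_0+\nu_1s^r,\qquad \nu_0,\nu_1,r>0.$$

This is Ladyzhenskaya's model, and $r=1$ gives Smagorinsky's. By a solution of (1) we mean a weak solution in $C_w([0,T];L^2)\cap L^{r+2}(0,T;W_0^{1,r+2})$ that satisfies the energy inequality on every interval $[0,t]$.

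The linearization around a steady solution $\bar y$ of the uncontrolled problem is

$$z_t-\nabla\cdot\big(S'(D\bar y)Dz\big)+(\bar y\cdot\nabla)z+(z\cdot\nabla)\bar y+\nabla p=\chi_\omega v,\qquad\nabla\cdot z=0,\tag{2}$$

with the no-slip condition. The adjoint eigenvalue problem for $U=(\varphi,\Pi)$ is $\mathcal P(\bar y,U)=0$, where

$$\mathcal P(y,U):=\Big(-\nabla\cdot\big(S'(Dy)D\varphi\big)-2(D\varphi)y-\lambda\varphi+\nabla\Pi,\ \ \nabla\cdot\varphi\Big).\tag{3}$$

For the Navier–Stokes equations ($\nu_1=0$), the adjoint system has the unique continuation property [8] and satisfies a global Carleman inequality [9] around every smooth flow, forced or not. This gives local exact controllability to trajectories with a cost linear in the initial error. It is also the last step in the recent global results [14, 15]. For a viscosity depending on the spatial integral of the shear, local null controllability is proved in [10], and a Carleman inequality around trajectories in [12].

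For a viscosity depending on the pointwise shear, Carvalho, Límaco, Menezes and Thamsten [4] proved local null controllability when $r\in\{1,2\}\cup[3,\infty)$. They work with the full gradient and explain in [4, §5.2] that their results also hold for the deformation tensor. Their proof relies on the fact that the linearization at rest is the Stokes system. In [4, §5.3] they leave controllability to trajectories open, and they name as its first step a global Carleman inequality for the adjoint linearization.

We show that such an inequality can fail around a smooth, steady, forced flow, whatever the constants $\nu_0,\nu_1,r$.

**Theorem 1.** *Let $\nu_0,\nu_1,r>0$ and let $\mathcal B\subset\mathbb R^3$ be an open ball. There are $\lambda>0$, a solenoidal field $\bar y\in C_c^\infty(\mathcal B)^3$, and a real pair $U=(\varphi,\Pi)\in C_c^\infty(\mathcal B)^4$ with $\varphi\not\equiv0$, such that $\mathcal P(\bar y,U)=0$. The tensor $S'(D\bar y)$ and the force*
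$$f:=(\bar y\cdot\nabla)\bar y-\nabla\cdot S(D\bar y)$$
*are smooth. The norm of $\bar y$ in $H^1\cap L^\infty$ can be taken arbitrarily small.*

**Theorem 2.** *Suppose that $\Omega\setminus\overline\omega$ contains a ball $\mathcal B$. Take $\bar y,f,\varphi,\lambda$ from Theorem 1, and let $T>0$.*

*(a) The adjoint of (2) has a nonzero smooth solution that vanishes, with its pressure, on $(0,T)\times\omega$. Thus no Carleman or observability inequality from $\omega$ holds, and (2) is neither approximately nor null controllable.*

*(b) There is $c>0$ such that, for small $|\delta|$, every solution of (1) with $y_0=\bar y+\delta\varphi$ and $y(T)=\bar y$ satisfies*
$$\|v\|_{L^2((0,T)\times\omega)}\ge c|\delta|^{1/2}.$$

*(c) Fix $M,\lambda'>0$. Suppose that for all small $|\delta|$ there is a solution on $(0,\infty)$ from $\bar y+\delta\varphi$ with $\|v\|_{L^2}\le M|\delta|$ and $\|y(t)-\bar y\|_{L^2}\le M|\delta|e^{-\lambda't}$. Then $\lambda'\le\lambda$.*

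Unique continuation also fails for the nonlinear equations.

**Theorem 3.** *Let $\nu_0,\nu_1,r>0$. In the exterior of some solid torus in $\mathbb R^3$, there are a smooth force $f$ and two smooth solutions $(y_\pm,p_\pm)$ of*
$$(y\cdot\nabla)y-\nabla\cdot S(Dy)+\nabla p=f,\qquad\nabla\cdot y=0,$$
*that coincide outside a bounded set, although $y_+\not\equiv y_-$. No boundary condition is imposed on the torus.*

Theorem 2 does not exclude exact controllability of (1) at a larger cost, and it does not address unforced trajectories. See Section 5.

The proof starts from a classical idea. One makes a solution vanish beyond a surface by passing through waves of increasing frequency near a multiple complex characteristic. This goes back to Pliš [16] and Cohen [5], and was developed by Hörmander [13] and Alinhac [1]. Pliš's example is a smooth fourth-order elliptic equation in three variables. Filonov [11] constructed a compactly supported eigenfunction of a second-order operator with Hölder coefficients. We find that a simple shear of a shear-thickening fluid has a suitable double characteristic, and that this characteristic persists exactly along a family of tori.

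In the classical constructions, a coefficient of the equation is defined at the end so as to cancel the error. That is impossible here: the law $S$ is fixed, and all variable coefficients must come from one solenoidal field $\bar y$. We therefore regard $\mathcal P(y,U)=0$ as an underdetermined nonlinear system for $(y,U)$, and we prove that its linearization is onto in suitable weighted spaces. As in the algebraic solvability method of Gromov [7] and Coron–Lissy [6], this rests on the rigidity of the overdetermined adjoint. Here the rigidity takes the form of a Liouville theorem, used through a compactness argument.

We write $a\cdot b=\sum a_ib_i$ without conjugation, and $a\odot b=(a\otimes b+b\otimes a)/2$. The ball of radius $R$ about the origin is $\mathbb B_R$. The rest of the paper is arranged as follows.

- Section 2 proves the Liouville theorem for the system with frozen coefficients.
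- Section 3 constructs an approximate eigenfunction in a toroidal shell.
- Section 4 corrects the flow and the eigenfunction together, and proves the three theorems.
- Section 5 discusses the scope of the results.

## 2. Study of the frozen linearized problem

### 2.1. Waves and hidden frequencies

Let $G=e_1\otimes e_3+e_3\otimes e_1$ and $A=sG/\sqrt2$ with $s>0$. The function $\kappa=\kappa(s):=r\nu_1s^r/\nu(s)$ is an increasing bijection from $(0,\infty)$ onto $(0,r)$. Differentiating $S$ gives

$$2S'(A)B=\nu(s)\big(2B+\kappa(G:B)G\big),$$
$$S''(A)[B,B']=\frac{r\nu_1s^{r-1}}{2\sqrt2}\Big\{2(G:B')B+2(G:B)B'+\big(2B:B'+(r-2)(G:B)(G:B')\big)G\Big\}.$$

Since $S$ is a gradient, the trilinear form $S''(A)[B,B']:B''$ is symmetric.

For $E\in[0,1]$, consider the following system in the variable $X\in\mathbb R^3$:

$$-\nabla\cdot\big(S'(A)Du\big)-\tfrac12\nu(s)Eu+\nabla q=0,\qquad\nabla\cdot u=0.\tag{4}$$

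The pair $(b,-\frac i2\nu(s)\varpi)e^{i\eta\cdot X}$ solves (4) exactly when $(b,\varpi)$ lies in the kernel of the symmetric matrix $P(\eta)$ given by

$$P(\eta)(b,\varpi)=\big((Z-E)b+\kappa\gamma_bG\eta+(\varpi+\eta\cdot b)\eta,\ \ \eta\cdot b\big),$$

where $Z=\eta\cdot\eta$ and $\gamma_b=b\cdot G\eta$. We have

$$\det P=-(Z-E)Q,\qquad Q=Z(Z-E)+\kappa\big((\eta_1^2+\eta_3^2)Z-4\eta_1^2\eta_3^2\big).\tag{5}$$

If $Z\notin\{0,E\}$ and $Q=0$, the kernel is one-dimensional, and on it

$$b=-\frac{\kappa\gamma_b}{Z-E}\Big(G\eta-\frac{2\eta_1\eta_3}{Z}\eta\Big).\tag{6}$$

Fix a rate $\beta\ge0$. A *wave* is a nonzero velocity $ae^{i\zeta\cdot X}$, with $\zeta=(\zeta_1,\zeta_2,i\beta)$ and $\zeta_1,\zeta_2$ real, such that $(a,\varpi)\in\ker P(\zeta)$ for some $\varpi$. Its conjugate is a wave of frequency $-\bar\zeta$. A *pattern* is a real, nonempty, finite sum of waves of rate $\beta$ with distinct frequencies $\zeta^j$.

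Given a wave, a point $\eta\in\mathbb R^3-i\beta e_3$ and a vector $b\in\mathbb C^3$, put

$$w=\zeta+\eta\in\mathbb R^3,\qquad B_a=a\odot\zeta,\qquad B_b=b\odot\eta,\qquad\gamma_a=a\cdot G\zeta,$$
$$V=2\gamma_bB_aw+2\gamma_aB_bw+\big(2B_a:B_b+(r-2)\gamma_a\gamma_b\big)Gw.\tag{7}$$

We call $\eta$ *hidden* from the wave if $w\times V=0$ for some nonzero $(b,\varpi)\in\ker P(\eta)$.

A real solution $(u,q)$ of (4) is *invisible* to a pattern $\varphi$ if $e^{-\beta X_3}(u,q)$ is a tempered distribution and

$$\nabla\times\nabla\cdot S''(A)[D\varphi,Du]=0.\tag{8}$$

Its *spectrum* $\Sigma$ is the support of the Fourier transform of $e^{-\beta X_3}(u,q)$, translated by $-i\beta e_3$.

**Lemma 1.** *The spectrum of an invisible solution is compact, lies in $\{\det P=0\}$, and is invariant under $\eta\mapsto-\bar\eta$. If $\eta\in\Sigma$ and $\eta+\zeta^j-\zeta^k\notin\Sigma$ for all $k\ne j$, then $\eta$ is hidden from the $j$-th wave. If this hypothesis holds for several $j$, the same $(b,\varpi)$ serves for all of them.*

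*Proof.* The first assertions follow from (4), (5) and the reality of $(u,q)$. The Fourier transform of (8) is a sum over the waves, and the $k$-th term is supported in $\Sigma+\zeta^k$. Near $\eta+\zeta^j$ only the $j$-th term is present.

Hence, near $\eta$, the Fourier transform of the solution is annihilated by $P$ and by the matrix $b\mapsto w\times V$ of each such $j$. If these matrices had no common kernel at $\eta$, the stacked matrix would have a smooth left inverse nearby. This would contradict $\eta\in\Sigma$. ∎

### 2.2. Transverse waves

Let $0\le\beta\le1$ and $E=1-\beta^2$. For $|\alpha|\le1/2$, the *transverse wave of angle $\alpha$* is

$$\zeta=(\cos\alpha,\sin\alpha,i\beta),\qquad a=\zeta\times G\zeta,\tag{9}$$

with zero pressure. We use the same name for its nonzero multiples. For $\alpha=0$ we may take $a=e_2$.

**Lemma 2.** *Let $\eta$ be hidden from the transverse wave of angle $0$, with kernel vector $(b,\varpi)$. Put $x=\eta_1$. Assume that $x>-1$, and that $x\neq0$ if $\beta<1$. Then one of the following holds:*

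*(A) $\gamma_b=0$ and $x(1-\beta^2-2x^2)=\beta^2(1+\beta^2)$.*

*(B) $\gamma_b\neq0$, $(1+x)^2=w_2^2+w_3^2$ and $x<1$. Moreover $x<0$ if $\beta=1$.*

*Proof.* Since $\eta\ne0$, we have $b\neq0$. Also $w_1=1+x>0$, and

$$V=\gamma_b\big((\zeta\cdot w)e_2+w_2\zeta\big)+\vartheta(b)Gw,\qquad\vartheta(b):=b_2(\zeta\cdot\eta)+\eta_2(b\cdot\zeta).$$

Suppose first that $\gamma_b=0$. If $Z\ne E$, then $b$ is parallel to $\eta$, so $Z=0$ and $x\eta_3=0$. Then $E\neq0$, so $x\ne0$ and $\eta_3=0$. This makes $\eta$ a nonzero real vector with $Z=0$, which is absurd. Hence $Z=E$, and $\beta w_3=0$.

If $Gw$ were parallel to $w$, we would have $w_2=0$ and $w_3=\pm w_1$. Then $\beta=0$ and $x^2+(1+x)^2=1$, which is excluded. So $\vartheta(b)=0$. The vector

$$\eta\times G\eta=(\eta_1\eta_2,\ \eta_3^2-\eta_1^2,\ -\eta_2\eta_3)$$

is a multiple of $b$, possibly zero. Therefore

$$0=\vartheta(\eta\times G\eta)=x(E-2x^2)-\beta^2(1+\beta^2),$$

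which is (A).

Now let $\gamma_b=1$. The relation $V=\mu w$ reads

$$w_2+\vartheta w_3=\mu w_1,\qquad w_1+i\beta w_3=\mu w_2,\qquad i\beta w_2+\vartheta w_1=\mu w_3.$$

Thus $w_2\ne0$ and $w_2^2(w_1-i\beta w_3)=(w_1+i\beta w_3)(w_1^2-w_3^2)$. It follows that

$$w_1^2=w_2^2+w_3^2,\qquad\beta w_3=0,\qquad Z=E+2x(1+x).$$

If $x>0$, the equation $Q=0$ becomes

$$2x(1+x)+\kappa\big(x^2+\eta_3^2-4x^2\eta_3^2/Z\big)=0.\tag{10}$$

The bracket is nonnegative when $\eta$ is real, and also when $\eta_3=-i\beta$ and $x\ge1$. Hence $x<1$.

Finally let $\beta=1$, so that $\eta_3=-i$ and $\vartheta=-iw_2/(1+x)$. If $x=0$, then $Z=0$ and the first kernel equation gives $\kappa\eta_3=0$, which is false. If $x>0$, formula (6) gives $\vartheta=-i\kappa w_2/(2x)$, so $\kappa=2x/(1+x)$. The left side of (10) then exceeds $2x(1+x)-\kappa>0$, a contradiction. ∎

### 2.3. Critical waves

Now let $E=0$. For $0<\epsilon<1/4$, set

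$$\kappa_*=\frac{16\epsilon^2}{(1-\epsilon^2)(1-9\epsilon^2)},\qquad\beta_*^2=\frac{1-5\epsilon^2}{1+3\epsilon^2},\qquad\zeta=\big(\epsilon,\sqrt{1-\epsilon^2},i\beta_*\big),$$

with $\beta_*>0$. For $\kappa=\kappa_*$ and $(\eta_1,\eta_2)=(\zeta_1,\zeta_2)$, formula (5) gives

$$(1-\epsilon^2)(1-9\epsilon^2)\,Q=\big((1+3\epsilon^2)Z-8\epsilon^2\big)^2.$$

So $\eta_3=i\beta_*$ is a double root. In view of (6), put

$$b(\eta)=\eta-\frac{Z}{2\eta_1\eta_3}G\eta,\qquad a=b(\zeta).$$

This defines the *critical wave*. As $\epsilon\to0$, both $a$ and $\zeta$ tend to $\zeta^0=(0,1,i)$, and $\gamma_a=-2i\epsilon+O(\epsilon^3)$.

**Lemma 3.** *Let $\epsilon\to0$ along a sequence, and let $\eta=\eta(\epsilon)$ be hidden from the critical wave. Put $(x,z)=(\eta_1/\epsilon,\,Z/\epsilon^2)$.*

*(a) If $\eta_2\ge0$, then $(x,z)\to(-1,8)$.*

*(b) If $\eta_2<0$, then $(x,z)$ does not tend to $(1,8)$.*

*Proof.* We pass to subsequences freely. Every zero of $\det P$ in $\mathbb R^3-i\beta_*e_3$ satisfies $|Z|^2\le C\kappa_*|\eta|^4$. Hence $Z\to0$ and $|\operatorname{Re}\eta|\to1$. Note also that $\operatorname{Im}Z=-2\beta_*w_3$. The first three steps prove (a).

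*Step 1: the limit.* We have $\eta\to(\sin\alpha,\cos\alpha,-i)$ with $|\alpha|\le\pi/2$. Normalize $|b|=1$. In the limit, $w=(\sin\alpha,1+\cos\alpha,0)$ and

$$V=2(1+\cos\alpha)\big[\gamma_b\zeta^0+(\zeta^0\cdot b)\sin\alpha\;e_3\big].$$

If $\alpha\ne0$, the relation $w\times V=0$ forces $V=0$. Then $b$ is orthogonal to $\eta$, $G\eta$ and $\zeta^0$. This is impossible, because

$$\zeta^0\cdot(\eta\times G\eta)=-(1+\sin^2\alpha+\cos\alpha)\ne0.$$

So $\alpha=0$, and then $\gamma_b\to0$. We renormalize $b$ so that $b$ and $\eta$ both tend to $\eta^0=(0,1,-i)$.

*Step 2: first order.* Let $\delta=\epsilon+|\eta_1|+|\gamma_b|+|w_3|$. By (7),

$$V=4\gamma_b\zeta^0+4\gamma_a\eta^0+8(w_3,0,w_1)+o(\delta).$$

Since $V$ is parallel to $w$ and $w\to2e_2$, we get $w_3=o(\delta)$ and $\gamma_b=2i\eta_1+o(\delta)$. In particular $\delta\le C(\epsilon+|\eta_1|)$. From $\gamma_b=\eta_3b_1+\eta_1b_3$ we get $b_1=-3\eta_1+o(\delta)$.

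The second component of $Zb+\kappa_*\gamma_bG\eta+\varpi\eta=0$ gives $\varpi=-Z(1+o(1))$. Its first component and its product with $\eta$ then give

$$Z\big(4\eta_1+o(\delta)\big)=\kappa_*\big(2\eta_1+o(\delta)\big),\qquad Z^2=4\kappa_*\eta_1^2+o(\kappa_*\delta^2).$$

If $\eta_1=o(\epsilon)$, then $(x,z)\to(0,0)$. If $\epsilon=O(|\eta_1|)$, then $(x,z)\to(\pm1,8)$.

*Step 3: second order.* Let $c=e_1-(w_1/w_2)e_2$, so that $c\cdot V=0$ at a hidden point. Suppose only that $b,\eta\to\eta^0$, that $\eta_1,\gamma_b=O(\epsilon)$, and that $Z=O(\epsilon^2)$. Then

$$c\cdot B_aw=-i\gamma_a-w_1+o(\epsilon),\qquad c\cdot B_bw=i\gamma_b-w_1+o(\epsilon),$$

and so

$$c\cdot V=-2w_1(\gamma_a+\gamma_b)-4\operatorname{Im}Z+o(\epsilon^2).\tag{11}$$

If $(x,z)\to(0,0)$, this equals $4i\epsilon^2+o(\epsilon^2)$. That case is therefore excluded.

Near $(1,8)$, use $(x,z)\in\mathbb R\times\mathbb C$ as coordinates for $\eta$, with $\eta_2>0$, and take $b=b(\eta)$. All quantities are real analytic in $(\epsilon,x,z)$, and

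$$\gamma_b=i\epsilon\big(z/(2x)-2x\big)+O(\epsilon^2).\tag{12}$$

By (5), (11) and (12), the map $(x,z)\mapsto(\epsilon^{-4}Q,\ \epsilon^{-2}c\cdot V)$ extends analytically to $\epsilon=0$, where it equals

$$\Big(z^2-16z+64x^2,\ \ i(1+x)(4+4x-z/x)-4\operatorname{Im}z\Big).$$

At $(1,8)$, the first component has differential $128\,dx$. On $\{dx=0\}$, the second has differential $-2i\,\overline{dz}$. So for small $\epsilon$ the map is injective on a fixed neighbourhood of $(1,8)$.

It vanishes at $\eta=\bar\zeta$. Indeed, there $b=\bar a$, $c\cdot Gw=0$, the number $c\cdot B_aw$ is real, and $\gamma_a$ is imaginary. Hence $\bar\zeta$ is the only candidate for a hidden point near $(1,8)$.

To exclude it, normalize $\gamma_a=1$. Then

$$a=\frac{1+3\epsilon^2}{2\epsilon(1-9\epsilon^2)}\Big(-3i\beta_*\epsilon,\ \ \frac{i\beta_*(1+3\epsilon^2)}{\sqrt{1-\epsilon^2}},\ \ -1\Big),$$

and, with $w=\zeta+\bar\zeta$,

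$$(B_aw)_3=-\frac{1-\epsilon^2}{\epsilon(1-9\epsilon^2)},\qquad 2|B_a|^2=|a|^2|\zeta|^2+|a\cdot\bar\zeta|^2=\frac{2+4\epsilon^2-54\epsilon^4}{\epsilon^2(1-9\epsilon^2)^2}.$$

Consequently

$$V_3=4(B_aw)_3+2\epsilon\big(2|B_a|^2+r-2\big)=2\epsilon\Big(\frac{24(1-3\epsilon^2)}{(1-9\epsilon^2)^2}+r-2\Big)>0.$$

Since $w_3=0$ and $w\neq0$, the point $\bar\zeta$ is not hidden. This proves (a).

*Step 4: proof of (b).* Suppose that $\eta_2<0$ and $(x,z)\to(1,8)$. Then $w_1=2\epsilon+o(\epsilon)$ and $w_2,w_3=o(\epsilon^2)$. Take $b=b(\eta)$, so that $b\to-\zeta^0$. As in (12), $\gamma_b=2i\epsilon+o(\epsilon)$.

We have $a\cdot b=o(1)$. The products $\zeta\cdot\eta$, $a\cdot\eta=a\cdot w$ and $b\cdot\zeta=b\cdot w$ are $O(\epsilon^2)$. So $B_a:B_b=o(\epsilon^2)$. Also $2(B_aw)_3=\gamma_aw_1+o(\epsilon^2)$, and likewise for $b$. Therefore

$$V_3=r\gamma_a\gamma_bw_1+o(\epsilon^3)=8r\epsilon^3+o(\epsilon^3),\qquad V_1=O(\epsilon^2).$$

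Thus $w_1V_3\neq w_3V_1$, a contradiction. ∎

When $E=0$, the system is invariant under dilations. It is always invariant under $X_2\mapsto-X_2$. From now on, *critical waves* are the nonzero multiples of the wave above, of its mirror image and of their conjugates, all dilated to have rate $1$. Their frequencies are

$$\big(\pm\epsilon/\beta_*,\ \pm\sqrt{1-\epsilon^2}/\beta_*,\ i\big),\qquad\text{with }\epsilon/\beta_*<1/2.$$

### 2.4. A Liouville theorem

**Proposition 1.** *There are $\epsilon,\alpha_*\in(0,1/4)$, with $\kappa_*<r$, such that an invisible solution $(u,q)$ vanishes in each of the following cases.*

*(I) $E=1-\beta^2$. The pattern consists of a transverse wave of angle $0$ and its conjugate. The pair $(u,q)$ changes sign under translation by $\pi Ne_1$, for some integer $N\geq1$.*

*(II) $E=1-\beta^2\le\alpha_*$ and $\kappa\ge\kappa_*$. The pattern contains one or more transverse waves with $|\alpha|\le2\alpha_*$, and its other waves have $\zeta_1\le1/2$.*

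*(III) $E=0$, $\beta=1$, $\kappa=\kappa_*$, and the pattern consists of critical waves.*

*Proof.* Suppose $\Sigma\ne\emptyset$. We use Lemma 1 throughout.

(I) On $\Sigma$, the number $x=\eta_1$ lies in $(2\mathbb Z+1)/N$, so it is rational and nonzero. A point maximizing $x$ is hidden, so Lemma 2 and symmetry give $|x|<1$ on $\Sigma$. Every $\eta\in\Sigma$ is then hidden from both waves, with the same $b$.

Apply Lemma 2 to $(\eta,b)$ and to $(-\bar\eta,\bar b)$. In case (A) we get $\beta=0$ and $x(1-2x^2)=0$. In case (B) we get $(1+x)^2=(1-x)^2$. Both are impossible for a nonzero rational $x$.

(III) Undo the dilation, and suppose that the assertion fails along a sequence $\epsilon\to0$.

Assume first that all four waves are present. Consider the subset of $\Sigma$ on which $\eta_2$ is maximal; there $\eta_2\geq0$. A point of this subset with the largest $\eta_1$ is hidden from the wave $\zeta$, so it has $\eta_1<0$ by Lemma 3(a). Symmetrically, a point with the smallest $\eta_1$ has $\eta_1>0$. This is a contradiction.

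Otherwise, after a reflection, the frequencies are $\zeta$ and $-\bar\zeta$. If $\eta\in\Sigma$ and $\eta_2\ge0$, then $\eta+2\operatorname{Re}\zeta$ is too large to lie in $\Sigma$. So $\eta$ is hidden, and $(x,z)\to(-1,8)$ uniformly for such points. By symmetry, $|\eta_1|<2\epsilon$ on all of $\Sigma$.

For such a point $\eta$, the first component of $-\bar\eta+2\operatorname{Re}\zeta$ is $3\epsilon+o(\epsilon)$, so this vector is not in $\Sigma$. Hence $-\bar\eta$ is hidden, contrary to Lemma 3(b). We now fix a small $\epsilon$ for which (III) holds and $\kappa_*<r$.

(II) For $\alpha=0$ and $\beta=1$, Lemma 2 shows that no point with $\eta_1\ge0$ is hidden. The zeros of $\det P$ in $\mathbb R^3-i\beta e_3$ stay in a compact set. Hence the same holds for $|\alpha|\le2\alpha_*$, $E\le\alpha_*$ and $\kappa\in[\kappa_*,r]$, provided $\alpha_*$ is small.

Order frequencies lexicographically by their first two components. A largest point of $\Sigma$ has $\eta_1\ge0$. It is hidden from the largest wave, which is one of the transverse waves. This is a contradiction. ∎

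The reflection $X_3\mapsto-X_3$ changes $G$ into $-G$ and preserves (4) and (8). We use it without comment when $\beta<0$.

## 3. An approximate eigenfunction

### 3.1. The setup

Translations, and the substitution $\bar y(x)=\ell\,\tilde y(x/\ell)$, only change $\nu_0$ and $\nu_1$ in (3). So we may assume $\mathcal B=\mathbb B_2$.

Let $(\rho,\theta_1,x_3)$ be cylindrical coordinates. Give the half-plane $\{\rho>0\}$ the hyperbolic metric $(d\rho^2+dx_3^2)/\rho^2$, and let $(\psi,\theta_2)$ be geodesic polar coordinates about $(1,0)$. Then

$$|dx|^2=\rho^2\big(d\theta_1^2+\sinh^2\psi\,d\theta_2^2+d\psi^2\big).\tag{13}$$

The level sets of $\psi$ are tori. Let $e_1,e_2,e_3$ be the unit vectors along $\theta_1,\theta_2,\psi$, and define $G$ in this frame. Since $\rho e_1$ is a rigid rotation, the field $\Theta(\psi)\rho e_1$ is solenoidal and has deformation tensor $\Theta'G/2$. It is therefore a simple shear at every point.

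Define $s_*$ by $\kappa(s_*)=\kappa_*$. Choose smooth even functions $s\ge s_*$ and $k\ge1$ of $\sigma\in(-1,1)$, and set

$$d=1-|\sigma|,\qquad E=\frac{\nu(s_*)}{\nu(s)k^2},\qquad\beta=\operatorname{sgn}(\sigma)\sqrt{1-E}.$$

We require that:

- $s=s_*+\sigma^2$ near $0$, $s>s_*$ for $0<|\sigma|\le3/4$, and $s=s_*$ near $\pm1$;
- $k=1$ for $|\sigma|\le1/2$, and $k=d^{-4}$ near $\pm1$;
- $E\le\alpha_*$ for $|\sigma|\ge1/2$.

The last condition holds if $s$ is large on $[1/2,3/4]$ and $k$ is large on $[3/4,1)$. The function $\beta$ is smooth. Extend $s$ to a nonnegative function with compact support in $(-2,2)$, equal to $s_*$ near $\pm1$, such that $s$ and $s^r$ are smooth.

Fix an odd integer $N>0$ with $2/N\le\cos\alpha_*-\cos2\alpha_*$. For a large integer $n$, put

$$\sigma=n\psi-2,\quad\mathcal O=\{|\sigma|<1\},\quad K=Nn^2,\quad\Lambda=Kk(\sigma),\quad\lambda=\tfrac12\nu(s_*)K^2,$$
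$$y^0=-\sqrt2\Big(\int_\psi^\infty s(n\psi'-2)\,d\psi'\Big)\rho e_1.$$

Then $y^0\in C_c^\infty(\mathcal B)^3$ is solenoidal and $Dy^0=s(\sigma)G/\sqrt2$. Moreover $n|y^0|+|\nabla y^0|\le C$, and the support of $y^0$ has volume $O(n^{-2})$.

Let $\mathcal R$ be the rotation by $\pi/n^2$ about the $x_3$-axis. A field or a pair is *odd* if $\mathcal R$ changes its sign, and *even* if $\mathcal R$ preserves it.

At $x\in\mathcal O$ we use the local variable $X$ given by

$$X\longmapsto x+\Lambda(x)^{-1}\sum_iX_ie_i(x).$$

For $U=(\varphi,\Pi)$, let $U_x$ be $(\varphi,\Pi/\Lambda(x))$ written in this variable and in the basis $e_i(x)$.

On $\mathbb B_R$, the function $\sigma$ varies by at most $CRd(x)^4/n$. So for fixed $R$ and $n\to\infty$, the following hold uniformly in $x$:

- the ball $\mathbb B_R$ lies in $\mathcal O$, and $\Lambda/\Lambda(x)\to1$ on it;
- the rescaled coefficients of $\mathcal P(y^0,\cdot)$ differ by $o(1)$, with all derivatives, from those of (4) with parameters $s(x),E(x)$.

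Where $\Lambda(x)=K$, the rotation $\mathcal R$ tends to the translation by $\pi Ne_1$.

### 3.2. The construction

**Proposition 2.** *For large $n$ there are a smooth, real, odd pair $U^0=(\varphi^0,\Pi^0)$ on $\mathcal O$ and a smooth function $W(\sigma)>0$ with the following properties.*

*(i) Let $n\to\infty$ and $x_n\in\mathcal O$. Along a subsequence, $(s,E,\beta)(x_n)$ converges, $W/W(x_n)\to e^{-\beta X_3}$ locally uniformly, and $U^0_{x_n}/W(x_n)$ converges in $C^3_{\rm loc}$ to a solution of (4). The limit velocity is a pattern as in case (I) if $\lim|\sigma(x_n)|<1/2$, and as in case (II) or (III) otherwise.*

*(ii) For fixed $n$, we have $W\le C\exp(-cd^{-3})$. As $d\to0$, the residual $\mathcal P(y^0,U^0)$ and its first two derivatives are $O(d^\ell W)$ for every $\ell$.*

*Proof.* In Steps 1–3 the integer $n$ is fixed, and constants may depend on it. We work near the boundary torus $\sigma=\iota$, where $\iota=\pm1$, and we replace $e_3$ by $\iota e_3$. There $\kappa=\kappa_*$. In these steps $P$ denotes the symbol with $E=0$, and $\lambda\varphi$ is a lower-order term.

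*Step 1: phases.* At $\eta=(1,\mu,i\mathsf b)$ we have

$$Q=(1+\kappa_*)Z^2-\kappa_*(\mu^2+4)Z+4\kappa_*(1+\mu^2),\qquad Z=1+\mu^2-\mathsf b^2.$$

The discriminant in $Z$ is $\kappa_*[\kappa_*\mu^4-8(\kappa_*+2)\mu^2-16]$. It has a simple zero at $\mu_*=\sqrt{1-\epsilon^2}/\epsilon$ and is increasing there.

So for $\mu=\mu_*e^{\varsigma^2}$ and small real $\varsigma$, there is a real analytic root $\mathsf b(\varsigma)$ with $\mathsf b(0)=\beta_*/\epsilon$ and $\mathsf b'(0)>0$. Along this root $P$ has rank three, and $\partial_{\eta_3}\det P$ is $\varsigma$ times a nonvanishing smooth function.

Let $L=30\,\mathsf b(0)/\mathsf b'(0)$ and

$$z=\iota\log\frac{\sinh\psi}{\sinh((2+\iota)/n)},\qquad z_j=-\frac{L^2}{j},\qquad\tau=\tau_j=\frac{j^2(z-z_j)}{L^2}.$$

The coordinate $z$ increases to $0$ at the boundary. For large $j$, the $j$-th layer is $\{-1\le\tau_j\le2\}$. On it $d$ is comparable to $1/j$, and $\tau_{j+1}=\tau_j-1+O(1/j)$.

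Let $m_j$ be an odd multiple of $n^2$ nearest to $\Lambda(z_j)/\mathsf b(0)$. Then $m_j$ is comparable to $j^4$, and $m_{j+1}/m_j=1+4/j+O(j^{-2})$. Let $l_j$ be an integer of sign $(-1)^j$ whose modulus is nearest to $m_j\mu_*e^{4L^2/j^2}\sinh\psi(z_j)$. On the layer,

$$\frac{|l_j|}{m_j\sinh\psi}=\mu_*e^{\varsigma_j^2},\qquad\varsigma_j=-\frac{\iota L}{j}\sqrt{c_j-\iota\tau},$$

for constants $c_j=4+O(j^{-2})$. Define positive functions $W_j$, up to one common factor, by

$$\iota\,\partial_\psi\log W_j=-m_j\mathsf b(\varsigma_j),\qquad W_{j+1}=W_j\ \text{ at }z_{j+1}.$$

By (13), the function $\mathsf e_j=W_je^{i(m_j\theta_1+l_j\theta_2)}$ has complex frequency $m_j\eta^j/\rho$, where

$$\eta^j=\big(1,\ (-1)^j\mu_*e^{\varsigma_j^2},\ i\mathsf b(\varsigma_j)\big).$$

This frequency is exactly characteristic throughout the layer.

Since $\partial_\tau\varsigma_j\ge L/(5j)$, we have $\varsigma_j-\varsigma_{j+1}\ge L/(5j)+O(j^{-2})$ for $1/2\le\tau_j\le3/2$. By the choice of $L$, on that set

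$$m_j\mathsf b(\varsigma_j)-m_{j+1}\mathsf b(\varsigma_{j+1})\ge m_j\mathsf b(0)\Big(\frac{6-4}{j}+O(j^{-2})\Big)\ge cj^3.\tag{14}$$

*Step 2: amplitudes.* We try

$$\varphi=\mathsf e_j\sum_ia_ie_i,\qquad\Pi=-\frac{i\nu(s_*)m_j}{2\rho}\,\varpi\,\mathsf e_j,$$

where $Y=(a,\varpi)$ depends on $(\theta_2,\tau)$. In the frame $e_i$, the coefficients of $\mathcal P(y^0,\cdot)$ are smooth and independent of $\theta_1$. Divide the two equations by $\nu(s_*)m_j^2\mathsf e_j/(2\rho^2)$ and $im_j\mathsf e_j/\rho$ respectively. The operator becomes $P_j+R_j$, where

$$P_j=P(\eta^j),\qquad P_j'=\partial_{\eta_3}P(\eta^j),\qquad R_j=j^{-2}g_j\Big(P_j'\partial_\tau+\tfrac12(\partial_\tau P_j')\Big)+j^{-4}\widetilde R_j.$$

Here $g_j=-ij^2\iota(\partial_\psi\tau)/m_j$ and $1/g_j$ are bounded, and $\widetilde R_j$ is a second-order operator with bounded coefficients. It collects the $\theta_2$-derivatives, the lower-order terms and the term in $\partial_\tau^2$. In this step all bounds include derivatives in $(\theta_2,\tau)$ of any fixed order.

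Let $Y_j$, a smooth function of $\varsigma_j$, span $\ker P_j$. By symmetry, the range of $P_j$ is $\{F:Y_j\cdot F=0\}$, and the adjugate of $P_j$ is a nonzero multiple of $Y_j\otimes Y_j$. By Step 1, $J_j:=Y_j\cdot P_j'Y_j$ is therefore $\varsigma_j$ times a nonvanishing smooth function of $\varsigma_j$. In particular $|J_j|$ is comparable to $1/j$. For a scalar function $c$,

$$Y_j\cdot R_j(cY_j)=\mathcal T_jc+j^{-4}Y_j\cdot\widetilde R_j(cY_j),\qquad\mathcal T_jc=j^{-2}g_j\big(J_j\partial_\tau c+\tfrac12c\,\partial_\tau J_j\big).$$

Integration in $\tau$ inverts $\mathcal T_j$ with a loss of $j^3$. Its kernel contains

$$c^0=\big(J_j(0)/J_j(\tau)\big)^{1/2}=(1-\iota\tau/4)^{-1/4}+O(1/j).$$

The residual $F$ of $c^0Y_j$ is $O(j^{-2})$, and $Y_j\cdot F=O(j^{-4})$. Inverting $P_j$ on its range gives a correction of size $O(j^{-2})$, after which the residual is $O(j^{-4})$.

Suppose now that the residual is $F=O(j^{-\ell})$ with $\ell\ge4$. Add $cY_j$, where $\mathcal T_jc=-Y_j\cdot F$ and $c=O(j^{3-\ell})$. The new residual is $O(j^{1-\ell})$, and its product with $Y_j$ is $O(j^{-\ell-1})$. Inverting $P_j$ on its range again reduces the residual to $O(j^{-\ell-1})$.

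Let the number of steps tend to infinity slowly enough with $j$. We obtain pairs $U_j$ with amplitude $c^0Y_j+O(1/j)$ in $C^4$, whose normalized residual is $O(j^{-\ell})$ in $C^2$ for every $\ell$.

*Step 3: summation.* Put $W=W_j$ on $[z_j,z_{j+1}]$. Take $\chi\in C_c^\infty(-1/3,4/3)$ with $\chi=1$ on $[-1/4,5/4]$, and set

$$U^{\rm c}=\sum_j\chi(\tau_j)\operatorname{Re}U_j.$$

By (14), on the support of $\chi(\tau_j)$ we have $W_j\le W$. On the part of this support where $\chi(\tau_j)\neq1$, we have $W_j\le e^{-cj}W$, because the layers have width comparable to $j^{-2}$. Also $\iota\partial_\psi\log W=-\Lambda(1+O(1/j))$. Hence $U^{\rm c}$ and $W$ satisfy (ii).

At each point at most two terms are present. Their indices $l_j$ have opposite signs, and one of them has $\chi W_j=W$.

The jumps of $\partial_\psi\log W$ are $O(\Lambda/j)$. We smooth them on the scale $1/\Lambda$, which changes $W$ by a factor $1+O(1/j)$.

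*Step 4: the middle of the shell.* Choose $d_n\le1/n$ so small that Steps 1–3 apply in $\{d\le3d_n\}$. Take it also so small that all the errors above which tend to zero with $1/j$, and the $X$-derivatives of $\tau_j$ of orders one to four, are at most $1/n$ there.

Keep $W$ on $\{d\le2d_n\}$, and require $\partial_\psi\log W=-\Lambda\beta$ on $\{d\ge3d_n\}$. In between, interpolate the logarithmic derivatives with a cutoff in $d/d_n$. The free factors at the two boundary tori are fixed by continuity.

Take a partition of unity $(\chi_i(\sigma))$ on $\{d\ge d_n\}$ in which only neighbours overlap. We require that $\chi_0=1$ on $[-1/2,1/2]$ and that $\chi_0$ is supported in $\{|\sigma|\le1/2+n^{-1/2}\}$. The other supports are intervals of length comparable to $d/\sqrt n$, and $|\chi_i^{(\ell)}|\le C_\ell(\sqrt n/d)^\ell$.

Put $(m_0',l_0',\alpha_0)=(K,0,0)$. For $i\neq0$, the choice of $N$ provides an odd multiple $m_i'$ of $n^2$, an integer $l_i'$ and an angle $\alpha_i$ such that

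$$(-1)^i\alpha_i\in[\alpha_*,2\alpha_*],\qquad\frac1\Lambda\Big(m_i',\frac{l_i'}{\sinh\psi}\Big)=(\cos\alpha_i,\sin\alpha_i)+O(n^{-1/2})\ \text{ on }\operatorname{supp}\chi_i.$$

Rounding $l_i'$ is harmless because $\Lambda\sinh\psi\ge n$. Let $a^i$ be the vector (9) with angle $\alpha_i$ and rate $\beta(\sigma)$, written in the moving frame. Set

$$U^{\rm t}=\Big(W\sum_i\chi_i\operatorname{Re}\big(a^i\,e^{\sqrt{-1}\,(m_i'\theta_1+l_i'\theta_2)}\big),\ 0\Big).$$

Finally, let $U^0$ equal $U^{\rm c}$ for $d\le d_n$ and $U^{\rm t}$ for $d\ge2d_n$, interpolating with a fixed cutoff in $d/d_n$. This pair is odd and satisfies (ii).

It remains to check (i). In the variable $X$, the cutoffs, the frame and the amplitudes tend to constants, the phases tend to linear functions, and $\rho\to1$. The limit is thus a sum of transverse and critical waves. Critical waves occur only when $d(x_n)\to0$, and then $E=0$ and $\kappa=\kappa_*$ in the limit.

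The limiting frequencies are distinct, by the alternation of signs, and at least one amplitude is nonzero. If $\lim|\sigma(x_n)|<1/2$, the pattern is that of case (I). Otherwise it is that of (II) if a transverse wave survives, and that of (III) if none does. ∎

## 4. Correction of the flow and proofs of the theorems

### 4.1. The setup

In this section constants are independent of $n$ unless stated otherwise.

For a vector–scalar pair $F=(F_1,F_2)$, let $\|F\|_x$ be the norm of $(\Lambda(x)^{-2}F_1,\Lambda(x)^{-1}F_2)$ in $H^1(\mathbb B_1)\times H^2(\mathbb B_1)$, in the variable $X$. Define

$$\Gamma(x)=\sup_{x'\in\mathcal O}\Big(\frac{\|\mathcal P(y^0,U^0)\|_{x'}}{W(x')}+\frac{e^{-1/d(x')}}n\Big)\exp\Big(-\Big|\frac1{d(x)}-\frac1{d(x')}\Big|\Big).$$

By Proposition 2,

$$\sup\Gamma\to0\ \text{ as }n\to\infty,\qquad\Gamma=O(d^\ell)\ \text{ for all }\ell\text{ when }n\text{ is fixed}.\tag{15}$$

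Since $\log\Gamma$ is $1$-Lipschitz in $1/d$, we also have $\Gamma/\Gamma(x)\to1$ on each $\mathbb B_R$, uniformly in $x$.

The derivative of $\mathcal P$ at $(y^0,U^0)$ is

$$\mathcal A(U,h)=\mathcal P(y^0,U)-\Big(\nabla\cdot S''(Dy^0)[Dh,D\varphi^0]+2(D\varphi^0)h,\ 0\Big).$$

For a real test pair $\mathsf u=(u,q)\in C_c^\infty(\mathcal O)^4$, write

$$\langle F,\mathsf u\rangle=\int(F_1\cdot u-F_2q)\,dx,\qquad|\mathsf u|_x=\|\mathsf u_x\|_{H^1(\mathbb B_1)\times L^2(\mathbb B_1)}.$$

For $R\in\mathbb N$, choose increasing finite-dimensional spaces $\mathcal H_R\subset C_c^\infty(\mathbb B_R)^3$ of solenoidal fields, with the $C^1$ norm. Choose them so that every solenoidal test field is a $C^1$ limit of elements of their union with supports in a fixed ball. Put

$$\mathcal E_R=H_0^1(\mathbb B_R)^3\times L^2(\mathbb B_R)\times\mathcal H_R.$$

For $(\Phi,H)\in\mathcal E_R$, where $\Phi$ is a pair, define $T_x(\Phi,H)=(U,h)$ by

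$$U_x=W(x)\Phi,\qquad h=\Lambda(x)^{-1}\sum_iH_i(X)e_i(x).$$

Finally, let

$$\mathcal N_x(\mathsf u)=\frac{\Lambda(x)}{W(x)}\sup_{\|(\Phi,H)\|\le1}\big|\langle\mathcal AT_x(\Phi,H),\mathsf u\rangle\big|.$$

### 4.2. Two lemmas

**Lemma 4.** *For each $\delta>0$ there is $R$ such that, for all large $n$, all $x\in\mathcal O$ and all odd test pairs $\mathsf u$,*

$$|\mathsf u|_x\le R\,\mathcal N_x(\mathsf u)+\delta\sup_{|X|\le R}\frac{e^{-\beta(x)X_3}}{(1+|X|)^4}\,\|\mathsf u_x\|_{(H^1\times L^2)(X+\mathbb B_1)}.\tag{16}$$

*Proof.* Suppose not. Then there are sequences $R\to\infty$, $n\to\infty$, points $x$ and odd pairs $\mathsf u$ such that $|\mathsf u|_x=1$, $\mathcal N_x(\mathsf u)\le1/R$, and the supremum in (16) is at most $1/\delta$. We may take $n$ as large as we wish relative to $R$.

Pass to a subsequence as in Proposition 2(i), and let $\varphi^\infty$ be the limit pattern. We may assume that $\mathsf u_x$ converges weakly in $H^1_{\rm loc}\times L^2_{\rm loc}$ to a pair $(u,q)$. By the bound on the supremum, $e^{-\beta X_3}(u,q)$ is tempered.

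Taking $H=0$ in the definition of $\mathcal N_x$ shows that the operator (4), applied to $\mathsf u_x$, tends to zero in $H^{-1}\times L^2$ on every ball. So $(u,q)$ solves (4). Taking $\Phi=0$ gives

$$\int S''(A)[DH,D\varphi^\infty]:Du\,dX=0$$

for every solenoidal test field $H$. The convective terms disappear in both limits, because they carry negative powers of $\Lambda$. By the symmetry of $S''$, the last identity is (8). In case (I), oddness becomes the required change of sign under translation. Proposition 1 now gives $(u,q)=0$.

By Rellich's theorem, $\mathsf u_x\to0$ in $(L^2\times H^{-1})(\mathbb B_2)$. The interior estimate for the constant-coefficient elliptic system (4) bounds $|\mathsf u|_x$ by this norm plus the norm of the residual in $(H^{-1}\times L^2)(\mathbb B_2)$. Hence $|\mathsf u|_x\to0$, a contradiction. ∎

Choose a maximal $\mathcal R$-invariant family $(x_i)$ in $\mathcal O$ such that the balls of radius $1/(10\Lambda(x_i))$ about the $x_i$ are disjoint. Every single orbit has this disjointness property, since $\Lambda\ge n^2$. By maximality, the balls of radius $1/(2\Lambda(x_i))$ cover $\mathcal O$. Put $\mathsf w_i=(\Gamma W/\Lambda)(x_i)$.

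Let $X_{ik}$ be the position of $x_k$ in the local variable at $x_i$. For fixed $R$ and $|X_{ik}|\le R+3$,

$$\mathsf w_k/\mathsf w_i=e^{-\beta(x_i)(X_{ik})_3}(1+o(1))\quad\text{as }n\to\infty.$$

So for large $n$, the last term of (16) at $x_i$, multiplied by $\mathsf w_i$, is at most

$$C\delta\sum_{k:\,|X_{ik}|\le R+3}(1+|X_{ik}|)^{-4}\,\mathsf w_k|\mathsf u|_{x_k}.$$

For each $k$, the sum of these kernels over $i$ is bounded, because the points are separated. Neither bound depends on $R$. We fix $\delta$ small enough to absorb this term after summation, and then we fix $R$. For all odd test pairs we obtain

$$\sum_i\mathsf w_i|\mathsf u|_{x_i}\le2R\sum_i\mathsf w_i\,\mathcal N_{x_i}(\mathsf u).\tag{17}$$

We can now define the spaces for the nonlinear problem. Let $\mathcal Z$ be the Banach space of odd pairs $F$ on $\mathcal O$ with finite norm

$$\|F\|_{\mathcal Z}=\sup_x\frac{\|F\|_x}{(\Gamma W)(x)}.$$

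Let $\mathcal Y$ be the Banach space of elements $\mathsf y=(U,(H^i))$, where $U$ is odd and $H^i\in\mathcal H_R$ is constant along $\mathcal R$-orbits, with finite norm

$$\|\mathsf y\|_{\mathcal Y}=\sup_x\frac{\|U_x\|_{(H^3\times H^2)(\mathbb B_1)}}{(\Gamma W)(x)}+\sup_i\|H^i\|.$$

To $\mathsf y$ we associate the even solenoidal field $h$ given by $(0,h)=\sum_i\Gamma(x_i)T_{x_i}(0,H^i)$. The supports have bounded overlap and $\mathcal H_R$ is finite-dimensional. Therefore

$$|\nabla^\ell h|\le C_\ell\,\Gamma\Lambda^{\ell-1}\|\mathsf y\|_{\mathcal Y}\qquad(\ell\ge0).\tag{18}$$

**Lemma 5.** *There is $M\geq1$ such that, for large $n$, each $F\in\mathcal Z$ equals $\mathcal A(U,h)$ for some $\mathsf y\in\mathcal Y$ with $\|\mathsf y\|_{\mathcal Y}\le M\|F\|_{\mathcal Z}$.*

*Proof.* Rescaling gives $|\langle F,\mathsf u\rangle|\le C\|F\|_{\mathcal Z}\sum_i\mathsf w_i|\mathsf u|_{x_i}$. The sum on the right of (17) is the norm in $\ell^1(\mathcal E_R')$ of the sequence $\big(\Gamma(x_i)\langle\mathcal AT_{x_i}\,\cdot\,,\mathsf u\rangle\big)_i$.

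By the Hahn–Banach theorem, there are $(\Phi^i,H^i)\in\mathcal E_R$, bounded by $C\|F\|_{\mathcal Z}$, such that

$$(U,h)=\sum_i\Gamma(x_i)T_{x_i}(\Phi^i,H^i)$$

satisfies $\langle\mathcal A(U,h)-F,\mathsf u\rangle=0$ for all odd test pairs.

Averaging over the group generated by $\mathcal R$, with alternating signs for $\Phi^i$, makes $U$ odd and $H^i$ constant on orbits. Then $\mathcal A(U,h)-F$ is odd, so it vanishes as a distribution.

Bounded overlap gives $|U|_x\le C(\Gamma W)(x)\|F\|_{\mathcal Z}$, and $h$ obeys (18) with $\|F\|_{\mathcal Z}$ on the right. Interior regularity for the rescaled Stokes system, whose coefficients are uniformly smooth and elliptic, raises the bound on $U$ to $H^3\times H^2$. ∎

### 4.3. Proof of Theorem 1

On the closed ball of radius $4M$ in $\mathcal Y$, define

$$\mathcal F(\mathsf y)=\mathcal P(y^0+h,\,U^0+U).$$

By the definition of $\Gamma$, we have $\|\mathcal F(0)\|_{\mathcal Z}\le1$. By (15) and (18), $|D(y^0+h)|\ge s_*/2$ in $\mathcal O$ for large $n$. So $S$ is evaluated only on a fixed compact set where it is smooth.

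Each term of $\mathcal F''$ contains either two variations of $h$, or one of $h$ and one of $U$. Its local norm is thus at most $C\Gamma^2W$. Hence $\|\mathcal F''\|\le C\sup\Gamma$, and for large $n$

$$\|\mathcal F'(\mathsf y)-\mathcal F'(0)\|\le1/(4M)\quad\text{on the ball.}$$

Fix such an $n$. Starting from $\mathsf y^0=0$, use Lemma 5 to solve

$$\mathcal F'(0)(\mathsf y^{k+1}-\mathsf y^k)=-\mathcal F(\mathsf y^k).\tag{19}$$

The residual is at least halved at each step. So the iterates stay in the ball and converge to a zero of $\mathcal F$. Put $\bar y=y^0+h$ and $(\varphi,\Pi)=U^0+U$, extending $h$, $\varphi$ and $\Pi$ by zero outside $\mathcal O$.

By (15) and (18), every derivative of $h$ tends to zero at $\partial\mathcal O$. Thus $\bar y$ is smooth, solenoidal and compactly supported in $\mathcal B$. Near $\overline{\mathcal O}$ we have $D\bar y\ne0$. Elsewhere $D\bar y=sG/\sqrt2$, with $s$ and $s^r$ smooth. Hence $S(D\bar y)$ and $S'(D\bar y)$ are smooth everywhere. The bounds on $y^0$ and (18) show that $\bar y\to0$ in $H^1\cap L^\infty$ as $n\to\infty$.

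The local norms of $(\varphi,\Pi)$ are $O(W)$, and $W$ decays faster than every power of $d$. So the extended pair lies in $H^3(\mathbb R^3)^3\times H^2(\mathbb R^3)$ and solves the eigenvalue problem in all of $\mathbb R^3$. It is smooth by elliptic regularity.

Finally, Proposition 2(i) shows that the rescaled $L^2(\mathbb B_1)$ norm of $\varphi^0$ at any $x$ is at least $cW(x)$. The correction has norm $O(\Gamma W)$. So for large $n$, the field $\varphi$ vanishes identically on none of these balls. ∎

### 4.4. Proof of Theorem 2

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)^3$, and normalize $\|\varphi\|=1$.

The pair $e^{-\lambda(T-t)}(\varphi,\Pi)$ solves the adjoint of (2) and vanishes outside $\mathcal B$. Testing (2) with $\varphi$ gives

$$(z(T),\varphi)=e^{-\lambda T}(z(0),\varphi)$$

for every control. This proves (a).

Let $y$ solve (1), and put

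$$z=y-\bar y,\qquad\mathcal D=\int_\Omega\big(S(Dy)-S(D\bar y)\big):Dz\ \ge\ c\int_\Omega\big(|Dz|^2+|Dz|^{r+2}\big).$$

Combine the energy inequality for $y$, the equation for $y$ tested with $\bar y$, and the equation for $\bar y$ tested with $z$. This gives

$$\tfrac12\|z(t)\|^2+\int_0^t\mathcal D\le\tfrac12\|z(0)\|^2+\int_0^t\Big(\|\nabla\bar y\|_\infty\|z\|^2+(\chi_\omega v,z)\Big).$$

By Gronwall's lemma, $\int_0^T\mathcal D\le C_T(\|z(0)\|^2+\|v\|_{L^2}^2)$.

On the support of $\varphi$, the tensor $D\bar y$ stays in a compact set away from zero. There

$$|S(D\bar y+Dz)-S(D\bar y)-S'(D\bar y)Dz|\le C\big(|Dz|^2+|Dz|^{r+2}\big).$$

Also $\|z\|^2\le C\mathcal D$, by the Korn and Poincaré inequalities. Testing the equation for $z$ with $\varphi$ therefore gives $\big|\frac d{dt}(z,\varphi)+\lambda(z,\varphi)\big|\le C\mathcal D$. For $z(0)=\delta\varphi$ we conclude that

$$\big|(z(T),\varphi)-e^{-\lambda T}\delta\big|\le C_T\big(\delta^2+\|v\|_{L^2}^2\big).\tag{20}$$

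Setting $z(T)=0$ gives (b). For (c), divide (20) by $|\delta|$ and let $\delta\to0$. We get $e^{-\lambda T}\le Me^{-\lambda'T}$ for every $T$, where $M$ is the constant in (c). Hence $\lambda'\le\lambda$. ∎

### 4.5. Proof of Theorem 3

Let $\chi^*(\sigma)$ be a smooth even cutoff with values in $[0,1]$, equal to $1$ for $|\sigma|\le1/2$ and to $0$ for $|\sigma|\ge3/4$. For $\delta\ne0$, replace the first component of (3) by

$$-\nabla\cdot\frac{S(Dy+\delta D\varphi)-S(Dy-\delta D\varphi)}{2\delta}+(y\cdot\nabla)\varphi+(\varphi\cdot\nabla)y-\lambda\chi^*\varphi+\nabla\Pi.\tag{21}$$

For $\delta=0$, read the quotient as $S'(Dy)D\varphi$.

At $\delta=0$, the operator differs from (3) in two ways. The first is the convective terms. We used only that these are of lower order, that their coefficients at $y^0$ are smooth and axisymmetric, and that they vanish under rescaling. All of this remains true. The second is that $E$ becomes $\chi^*E$, with $\beta$ redefined accordingly. This changes $E$ only where $E\le\alpha_*$, and case (II) covers all values in $[0,\alpha_*]$.

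So Sections 3 and 4.1–4.3 apply and give a map $\mathcal F_0$ with the same bounds. Fix $n$, and let $\mathcal F_\delta$ be the map defined by (21).

In the local variables, the additional stress is that of a smooth odd function of $D\varphi$ vanishing to third order. Since $H^2(\mathbb B_1)$ is an algebra, $\mathcal F_\delta-\mathcal F_0$ and its derivative have local norms $O(\delta^2\Lambda^2W^3)$ on the ball of radius $4M$. By Proposition 2(ii) and the bound $\Gamma\ge e^{-1/d}/n$, we have $\Lambda^2W^2\le C_n\Gamma$. Thus $\mathcal F_\delta\to\mathcal F_0$ in $C^1$ on that ball as $\delta\to0$.

For small $\delta\neq0$, the iteration (19), with $\mathcal F_0'(0)$ on the left and $\mathcal F_\delta$ on the right, converges to a zero of $\mathcal F_\delta$. As before, $y=y^0+h$ is smooth, and $(\varphi,\Pi)$ extends by zero to a solution in $H^3\times H^2$. In particular $D\varphi$ is Hölder continuous. Near the support of $\varphi$ we have $Dy\pm\delta D\varphi\ne0$, so the Schauder bootstrap shows that $(\varphi,\Pi)$ is smooth.

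Put $y_\pm=y\pm\delta\varphi$ and $p_\pm=\pm\delta\Pi$. Outside the solid torus $\{\sigma\le3/4\}$ we have $\chi^*=0$. There the vanishing of (21) says exactly that $(y_+,p_+)$ and $(y_-,p_-)$ solve the steady equations with the same force. This force is smooth, as in Section 4.3.

The two solutions coincide outside $\{\sigma\le1\}$. They differ somewhere in $\{3/4<\sigma<1\}$, by the last paragraph of Section 4.3. ∎

## 5. Comments and perspectives

### 5.1. On the hypotheses

**Dimension.** In the plane, the stream function of an eigenfunction solves a fourth-order elliptic equation. Where $D\bar y\ne0$, its principal symbol is, in suitable axes, a positive multiple of $|\xi|^4+\kappa(\xi_1^2-\xi_2^2)^2$ with $\kappa>0$. The complex roots are simple. For smooth $\bar y$, Calderón's theorem [3] then gives unique continuation in each component of $\{D\bar y\neq0\}$. In our example $D\bar y\ne0$ near the whole support of $\varphi$, so it has no planar steady analogue.

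**Regularity and the force.** Wherever $\bar y$ is analytic and $D\bar y\neq0$, eigenfunctions are analytic. Our flow is smooth but not analytic, and a force is needed to sustain it. Theorem 1 shows that smoothness of the reference flow cannot be enough for a Carleman inequality. A proof for unforced trajectories would have to use some further property of them.

**The full gradient.** The construction uses the fact that a rigid rotation does not change the viscosity. We have not treated the variant of the model in which $\nabla y$ replaces $Dy$.

### 5.2. Open questions

**Nonlinear controllability.** Theorem 2(b) rules out, at $\bar y$, any argument that produces controls bounded in $L^2$ by a constant times the initial error. This includes the inverse mapping argument of [4]. The quadratic terms may still restore exact controllability. We do not know whether they do, or whether the exponent $1/2$ is attained.

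**Stabilization.** By Fattorini's criterion (see [2]), linear stabilizability depends on unique continuation for the eigenfunctions that decay more slowly than the prescribed rate. Our mode decays at the rate $\lambda>0$, so it obstructs only faster stabilization. Whether a smooth steady flow can have an unstable mode that no localized control detects remains open.
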